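# The fastest mixing drifts with a subexponential Bismut–Elworthy–Li variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bismut–Elworthy–Li (BEL) score estimator benefits from a drift that mixes quickly, but its variance grows exponentially in time when the drift is chaotic. We determine how fast a steady divergence-free drift on the $d$-dimensional torus can mix without this growth. The variance is either exponential or asymptotic to a multiple of $t^{n-2}$ for an integer $1\le n\le d$. For every $n$ we find the largest possible spectral gap, up to constants depending on $d$. With diffusivity $\kappa$ and velocity gradient at most $L\ge\kappa$, the largest gap among all non-chaotic drifts is of order $L(\kappa/L)^{1/\gamma_d}$, where $\gamma_d=\min_{p\in\mathbb N}(p+2d/p)-2\approx\sqrt{8d}-2$. Among drifts whose variance stays bounded, mixing $S$ times faster than Brownian motion costs a variance of order $S^{2+1/(d-1)}$ for large $S$, and this exponent is sharp.

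## 1 Introduction

The BEL weight
$$
H_t=\frac1{\sigma t}\int_0^tJ_s^\top\,dW_s
$$
turns the gradient of a diffusion semigroup into an expectation (Bismut, 1984; Elworthy and Li, 1994). Sun et al. (2026) use it to estimate the score of a Fokker–Planck equation at chosen points, and they recommend divergence-free drifts on the torus. They judge such a drift by comparing its mixing rate $r_m$ with the exponential growth rate $r_e$ of $\mathbb E|H_t|^2$. For a generalized Arnold–Beltrami–Childress (ABC) flow, they measure both rates numerically.

This comparison suggests an extremal question. *How fast can a drift of given size mix if its expansion rate is zero?*

Mixing and expansion have each been studied on their own. Divergence-free drifts accelerate convergence to equilibrium (Hwang et al., 2005), and their effect at large amplitude is described by Constantin et al. (2008) and Franke et al. (2010). The closest earlier result is that of Hwang and Pai (2013), who use plane-wave shears to make the spectral gap on the torus arbitrarily large. That result is qualitative. Quantitative rates are known for particular flows, including cellular flows (Iyer and Zhou, 2022) and a chaotic time-periodic flow (Elgindi et al., 2023). For a fixed shear, the enhanced rates concern functions with zero streamline averages (Bedrossian and Coti Zelati, 2017).

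On the expansion side, a vanishing Lyapunov exponent is known to force an invariant structure (Furstenberg, 1963; Baxendale, 1989; Bedrossian et al., 2022). Liu et al. (2026) give positivity criteria for volume-preserving flows, and they treat the Kolmogorov shear and the three-dimensional ABC flow with additive noise. To our knowledge, the optimal mixing rate under a zero-expansion constraint has not been considered.

In this work, we find that rate in every dimension. We attach an integer, the *depth*, to each non-chaotic drift and show that it determines the growth of the variance. We then prove that the spectral gap of such a drift is comparable to its inverse dissipation time. This reduces the upper bound to a lattice-point problem, and a chain of shears attains the bound. Geometry of numbers was applied earlier to dissipation times of toral automorphisms by Fannjiang and Wołowski (2003). Finally, we obtain a sharp relation between mixing and variance that involves no norm of the drift.

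## 2 Methodology

### 2.1 Depth of a drift and growth of the variance

Let $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, $d\ge2$, carry the uniform probability measure. We write $\bar g$ for the mean of $g$ and $\|g\|$ for its $L^2$ norm. For matrices, $|\cdot|$ is the Frobenius norm. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$.

A *drift* is a smooth, time-independent, divergence-free vector field $f$ on $\mathbb T^d$. Put $\beta=-f$, $B=\nabla\beta$ and $\kappa=\sigma^2/2>0$. The auxiliary process and its tangent process solve
$$
dY_t=\beta(Y_t)\,dt+\sigma\,dW_t,\qquad \dot J_t=B(Y_t)J_t,\qquad J_0=I.
$$
We use $\mathbb E_x$ when $Y_0=x$ and $\mathbb E$ when $Y_0$ is uniform. The variance of the BEL weight is
$$
V(t)=\mathbb E|H_t|^2=\frac1{\sigma^2t^2}\int_0^t\mathbb E|J_s|^2\,ds. \tag{1}
$$

Let $p_0$ be a continuous positive initial density, and set $G=p_0(Y_t)$. Sun et al. (2026) show that the score equals $\mathbf s=\mathbb E_x[GH_t]/\mathbb E_x[G]$, and that the asymptotic covariance of its Monte Carlo estimator satisfies
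$$
\operatorname{tr}\Sigma(t,x)=\frac{\mathbb E_x\bigl[G^2|H_t-\mathbf s|^2\bigr]}{\mathbb E_x[G]^2}. \tag{2}
$$

Let $P_t$ be the semigroup generated by $\mathcal L=\kappa\Delta+\beta\cdot\nabla$, and let $\|P_t\|_0$ be its norm on mean-zero functions in $L^2$. The spectral gap, the dissipation time and the top Lyapunov exponent are
$$
r_m=-\lim_{t\to\infty}\frac{\log\|P_t\|_0}{t},\qquad
\tau=\min\{t:\|P_t\|_0\le\tfrac12\},\qquad
\lambda_1=\lim_{t\to\infty}\frac{\mathbb E\log|J_t|}{t}.
$$
We call $f$ *chaotic* if $\lambda_1>0$, and we set $r_e=\liminf_{t\to\infty}t^{-1}\log V(t)$.

The *depth* of $f$ is the least $n\ge1$ such that
$$
B(x_1)B(x_2)\cdots B(x_n)=0\quad\text{for all }x_1,\dots,x_n\in\mathbb T^d.
$$
If no such $n$ exists, the depth is infinite. Constant drifts have depth one, and nonconstant shears have depth two.

**Theorem 2.1 (Growth of the variance).**

1. If the depth is infinite, then $r_e\ge2\lambda_1>0$.
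2. If the depth $n$ is finite, then $n\le d$, $\lambda_1=0$, and $t^{2-n}V(t)$ has a positive finite limit as $t\to\infty$.

In both cases, $\operatorname{tr}\Sigma(t,x)/V(t)$ lies between two positive constants depending only on $f$, $\sigma$ and $p_0$.

The proof is in Appendix B.1. Part 1 follows the established entropy method, in the Fisher-information form of Bedrossian et al. (2022).

### 2.2 Mixing rate at finite depth

The inequality $r_m\tau\ge\log2$ always holds. Since $\mathcal L$ need not be normal, a lower bound on $\tau$ does not by itself give an upper bound on $r_m$. The following theorem, proved in Appendix B.2, supplies this implication at finite depth.

**Theorem 2.2 (Spectral gap and dissipation time).** There is an absolute constant $K$ such that every drift of finite depth $n$ satisfies $r_m\tau\le K^n$.

For $2\le n\le d$, define
$$
\gamma(n,d)=\min\Bigl\{2n-1-\frac{n(n-1)}d,\ \gamma_d\Bigr\},\qquad
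\gamma_d=\min_{p\in\{1,\dots,d\}}\Bigl(p+\frac{2d}p\Bigr)-2.
$$
In particular, $\gamma(2,d)=3-2/d$ and $\gamma(d,d)=\gamma_d$. The next theorem is our main result.

**Theorem 2.3 (Optimal mixing rate).** Let $2\le n\le d$ and $0<\kappa\le L$. Every drift of depth at most $n$ with $\|\nabla f\|\le L$ satisfies
$$
r_m\le C\,L\,(\kappa/L)^{1/\gamma(n,d)}.
$$
Conversely, there is a drift of depth at most $n$ with $\|\nabla f\|_\infty\le L$ and
$$
r_m\ge c\,L\,(\kappa/L)^{1/\gamma(n,d)}.
$$

The upper bound is proved in Appendix B.3 and the lower bound in Appendix B.5. Taking $n=d$ answers the question of the introduction.

**Corollary 2.4.** Let $0<\kappa\le L$. Among drifts with $\|\nabla f\|\le L$ and $r_e=0$, the supremum of $r_m$ is of order $L(\kappa/L)^{1/\gamma_d}$. Any drift with $\|\nabla f\|\le L$ and $r_m>CL(\kappa/L)^{1/\gamma_d}$ is chaotic, and its BEL score estimator has exponentially growing variance.

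| $d$ | 2 | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|---|
| Bounded variance | 1/2 | 3/7 | 2/5 | 5/13 | 3/8 | 4/11 | 5/14 |
| Subexponential variance | 1/2 | 1/3 | 3/11 | 3/13 | 1/5 | 1/6 | 1/7 |

*Table 1: The power of $\kappa/L$ in the optimal value of $r_m/L$. For Brownian motion the power is one.*

## 3 Variance analysis and implementation

### 3.1 Drifts with bounded variance

By Theorem 2.1, $V(t)$ stays bounded as $t\to\infty$ exactly when the depth is at most two. In that case it has a limit $V_\infty$, and this number alone restricts the mixing rate.

**Theorem 3.1 (Sharp relation between mixing and variance).** If $V(t)$ stays bounded as $t\to\infty$, then
$$
r_m\le C\kappa\,(1+V_\infty)^{\frac{d-1}{2d-1}}.
$$
Conversely, for every $\kappa>0$ and $S\ge1$, there is a drift with
$$
\tau\le\frac1{\kappa S}
\qquad\text{and}\qquad
\sup_{t\ge1/(\kappa S)}V(t)\le C\,S^{2+\frac1{d-1}}.
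$$

### 3.2 Comparison with chaotic drifts

A slightly weaker restriction holds for every drift at the time when mixing occurs.

**Proposition 3.2.** If a drift satisfies $\tau\le1/(\kappa S)$, then $V\bigl(1/(\kappa S)\bigr)\ge\frac{3d}{16}S^2$.

Thus, at that time, chaos can improve on the drifts of Theorem 3.1 by a factor of at most $CS^{1/(d-1)}$. At large times the chaotic variance grows exponentially, whereas the variance in Theorem 3.1 stays bounded. Both statements are proved in Appendix B.6.

### 3.3 Construction of the optimal drifts

**Choice of directions.** Fix $1\le q<d$ and $C_0\ge1$. We use vectors $k_1,\dots,k_q$, $w_1,\dots,w_q$ and $u_1,\dots,u_{d-q}$ with the following properties.

- **(D1)** The $k_j$ are part of a basis of the lattice $\mathbb Z^d$. The $u_l$ are integer vectors that span the real space $\{k_1,\dots,k_q\}^\perp$.
- **(D2)** We have $k_i\cdot w_j=\delta_{ij}$, except that for $q\ge2$ the number $\eta=k_q\cdot w_1$ may lie anywhere in $[0,1]$. For $q=1$ we set $\eta=0$.
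- **(D3)** We have $\sigma|k_j|\le C_0$ for all $j\le q$, and $|w_1|\le C_0\sigma$.

**Choice of drift.** Fix a smooth $2\pi$-periodic function $\varphi$ with $\varphi(z)=z$ for $|z|\le1/d$ and $\varphi(z)=0$ for $2/d\le|z|\le\pi$. With $\zeta_l=2\pi l/d$, define
$$
\beta(x)=\sum_{j=1}^{q-1}\varphi(k_j\cdot x)\,w_{j+1}+\sum_{l=1}^{d-q}\varphi(k_q\cdot x-\zeta_l)\,u_l. \tag{3}
$$
The noise randomizes the phase $k_1\cdot x$ in unit time. Each phase drives the next, and the last one drives all remaining directions.

**Proposition 3.3.** Under (D1)–(D3), the field (3) is divergence-free and has depth at most $q+1$. Its dissipation time is bounded by a constant depending only on $d$ and $C_0$.

See Appendix B.4 for the proof.

## 4 Examples

The following examples are analytic. Throughout, $N$ is a large integer and $w_j=k_j/|k_j|^2$.

**A single shear.** Take $q=1$, $k_1=(1,N,\dots,N^{d-1})$, $u_l=Ne_l-e_{l+1}$ and $\kappa=N^{-2(d-1)}$. Proposition 3.3 gives $r_m\ge c$ with $L$ of order $N^d$. This attains the depth-two exponent $d/(3d-2)$.

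**A chain of shears.** Suppose $d=q(q+1)/2$. Split the coordinates into blocks of sizes $q,q-1,\dots,1$. Let $k_j$ equal $(1,N,\dots,N^{q-j})$ on block $j$ and zero elsewhere. Let the $u_l$ be the vectors $Ne_i-e_{i+1}$ with $i$ and $i+1$ in the same block. For $\kappa=N^{-2(q-1)}$, we obtain $r_m\ge c$ with $L$ of order $N$. Since $\gamma_d=2q-1$, this is optimal among all non-chaotic drifts. For $d=3$ the field is
$$
\beta(x)=\varphi(x_2+Nx_3)\,(1,0,0)+\varphi(x_1-\zeta_1)\,(0,N,-1).
$$

**The generalized ABC flow.** A drift of finite depth is invariant under translation in some direction (Appendix A.2). The field $f_i=\sin x_{i-1}+\cos x_{i+1}$, $d\ge3$, has no such direction, so it falls in the exponential case of Theorem 2.1.

## 5 Conclusion

We determined the fastest mixing that is compatible with each subexponential growth law of the BEL variance. Non-chaotic drifts reach a spectral gap of order $L(\kappa/L)^{1/\gamma_d}$ and no larger. Drifts with bounded variance obey a sharp power law relating their mixing rate to that variance.

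Apart from Theorem 2.2 and Proposition 3.2, we have not tracked how the constants depend on $d$. The results also do not address the overlap factor caused by a concentrated $p_0$. The variance statements concern the weight $H_t$ used by Sun et al. (2026), and other admissible weights (Thalmaier, 1997) can behave differently. The bound on the spectral gap of non-chaotic drifts does not depend on the weight. We leave open whether a chaotic drift can close the gap between the exponents in Theorem 3.1 and Proposition 3.2.

## References

Baxendale, P. H. (1989). Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. *Probab. Theory Related Fields*, 81.

Bedrossian, J., Blumenthal, A., and Punshon-Smith, S. (2022). A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. *Invent. Math.*, 227.

Bedrossian, J. and Coti Zelati, M. (2017). Enhanced dissipation, hypoellipticity, and anomalous small noise inviscid limits in shear flows. *Arch. Ration. Mech. Anal.*, 224.

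Bismut, J.-M. (1984). *Large Deviations and the Malliavin Calculus*. Birkhäuser.

Cassels, J. W. S. (1959). *An Introduction to the Geometry of Numbers*. Springer.

Constantin, P., Kiselev, A., Ryzhik, L., and Zlatoš, A. (2008). Diffusion and mixing in fluid flow. *Ann. of Math.*, 168.

Elgindi, T. M., Liss, K., and Mattingly, J. C. (2023). Optimal enhanced dissipation and mixing for a time-periodic, Lipschitz velocity field on $\mathbb T^2$. arXiv:2304.05374.

Elworthy, K. D. and Li, X.-M. (1994). Formulae for the derivatives of heat semigroups. *J. Funct. Anal.*, 125.

Fannjiang, A. and Wołowski, L. (2003). Noise induced dissipation in Lebesgue-measure preserving maps on $d$-dimensional torus. *J. Stat. Phys.*, 113.

Franke, B., Hwang, C.-R., Pai, H.-M., and Sheu, S.-J. (2010). The behavior of the spectral gap under growing drift. *Trans. Amer. Math. Soc.*, 362.

Furstenberg, H. (1963). Noncommuting random products. *Trans. Amer. Math. Soc.*, 108.

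Hörmander, L. (1967). Hypoelliptic second order differential equations. *Acta Math.*, 119.

Hwang, C.-R., Hwang-Ma, S.-Y., and Sheu, S.-J. (2005). Accelerating diffusions. *Ann. Appl. Probab.*, 15.

Hwang, C.-R. and Pai, H.-M. (2013). Accelerating Brownian motion on $N$-torus. *Statist. Probab. Lett.*, 83.

Iyer, G. and Zhou, H. (2022). Quantifying the dissipation enhancement of cellular flows. arXiv:2209.11645.

Liu, Z., Liu, Z., and Zhang, L. (2026). Lyapunov exponents of volume-preserving stochastic flows: quantitative lower bounds and positivity criteria. arXiv:2612.31843.

Sun, J., Nguyen, L., Jiang, N., Chu, W., and Li, Y. (2026). A probabilistic score estimation using the Bismut–Elworthy–Li formula. arXiv:2611.03915.

Thalmaier, A. (1997). On the differentiation of heat semigroups and Poisson integrals. *Stochastics Stochastics Rep.*, 61.

## A Preliminaries

### A.1 Standard facts

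The stochastic flow $\Phi_t:x\mapsto Y_t$ preserves volume. Hence $\det J_t=1$ and $\lambda_1\ge0$. For $t>0$, the transition density is smooth and positive, so $P_t$ is compact. For smooth $g$, the function $P_tg$ converges to $\bar g$ exponentially fast, together with all its derivatives. We also have
$$
\|g\|^2-\|P_tg\|^2=\sigma^2\int_0^t\|\nabla P_sg\|^2\,ds=\mathbb E\|g\circ\Phi_t-P_tg\|^2. \tag{4}
$$
In particular, $\|P_t\|_0\le e^{-\kappa t}$ and $0<\kappa\tau\le\log2$. Multiplying both $\beta$ and $\kappa$ by $\lambda>0$ replaces $r_m$, $\tau$ and $V(t)$ by $\lambda r_m$, $\tau/\lambda$ and $V(\lambda t)$.

We use two results from the geometry of numbers (Cassels, 1959).

- *Minkowski's theorem.* An origin-symmetric convex set in $\mathbb R^d$ containing no nonzero integer point has volume at most $2^d$.
- *Mahler's compactness theorem.* A lattice of covolume one with no nonzero point in $(-\frac13,\frac13)^d$ equals $T\mathbb Z^d$ for a matrix $T$ with $|T|+|T^{-1}|\le C$.

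### A.2 Flags and invariant subspaces

A flag of subspaces $\mathbb R^d=F_0\supset F_1\supset\dots\supset F_n=\{0\}$ is *adapted* if $B(x)F_{j-1}\subset F_j$ for all $x$ and $j$. If such a flag exists, the depth is at most $n$.

Conversely, a drift of depth $n$ has the *canonical* adapted flag $F_j=\operatorname{span}\bigcup_xB(x)F_{j-1}$. Its inclusions are strict, since one equality would persist forever. Thus $n\le d$, and $\beta$ is invariant under translation by the nonzero space $F_{n-1}$.

Given an adapted flag, put $\Lambda_j=\mathbb Z^d\cap F_j^\perp$. Let $\mathcal H_j$ be the space of complex $L^2$ functions with Fourier support in $\Lambda_j$. These are the functions invariant under translation by $F_j$. Thus $\mathcal H_0$ consists of the constants, and $\mathcal H_n=L^2$.

**Lemma A.1.** For $k\in\Lambda_j$, the space $\mathcal H_{j,k}=e^{ik\cdot x}\mathcal H_{j-1}$ is invariant under $P_t$.

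*Proof.* This space consists of the $g$ with $g(x+v)=e^{ik\cdot v}g(x)$ for all $v\in F_{j-1}$. For such $v$, the Picard series gives $(J_t-I)v\in F_j$. Hence the lifted flow satisfies $\Phi_t(x+v)-\Phi_t(x)\in v+F_j$. Since $k\perp F_j$, the function $g\circ\Phi_t$ lies in $\mathcal H_{j,k}$, and so does its expectation. ∎

Consequently, $\mathcal H_j$ is the orthogonal sum of $\mathcal H_{j-1}$ and invariant spaces $\mathcal H_{j,k}$ with $k\in\Lambda_j\setminus\Lambda_{j-1}$. Each $g$ in one of the latter spaces has mean zero and satisfies $|g|\in\mathcal H_{j-1}$.

## B Proof of theorems

### B.1 Proof of Theorem 2.1

In this proof, constants may depend on $f$, $\sigma$ and $p_0$.

**Infinite depth.** The Fourier coefficients of $B$ are $i\hat\beta(k)k^\top$, and $k\cdot\hat\beta(k)=0$. Taking real and imaginary parts shows that the linear span of the matrices $B(x)$ is spanned by matrices of square zero.

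The spaces of vectors annihilated by all products of $j$ matrices $B(x)$ increase with $j$. They stabilize at an invariant subspace $E\ne\mathbb R^d$. Let $\tilde B$ and $\tilde J$ be the induced maps on $\mathbb R^d/E$, and let $m$ be the dimension of this quotient. By stabilization, no nonzero vector of the quotient is annihilated by every $\tilde B(x)$. The span of the $\tilde B(x)$ is again spanned by matrices of square zero. Hence $\operatorname{tr}\tilde B=0$ and $m\ge2$.

On the unit sphere of the quotient, put $X_A(v)=Av-\langle Av,v\rangle v$. Its divergence is $\operatorname{tr}A-m\langle Av,v\rangle$. Let $(Y_0,v_0)$ be uniform, and set $v_t=\tilde J_tv_0/|\tilde J_tv_0|$.

The density $h_t$ of $(Y_t,v_t)$ is the expected Jacobian of the inverse flow. It is smooth and positive, because the spatial derivatives of the flow and its inverse have deterministic bounds on bounded time intervals. It solves
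$$
\partial_th=\kappa\Delta_xh-\beta\cdot\nabla_xh-\operatorname{div}_v(hX_{\tilde B}).
$$
Integration by parts gives
$$
\frac d{dt}\int h_t\log h_t=-\kappa\int\frac{|\nabla_xh_t|^2}{h_t}+m\,\frac d{dt}\,\mathbb E\log|\tilde J_tv_0|.
$$
The entropy starts at zero and is nonnegative. By the Cauchy–Schwarz inequality,
$$
\frac\kappa T\int_0^T\|\nabla_xh_t\|_1^2\,dt\le\frac mT\,\mathbb E\log|J_T|.
$$

Suppose $\lambda_1=0$. Then any weak limit of $T^{-1}\int_0^Th_t\,dt$ as $T\to\infty$ is invariant under translations in $x$, so it has the form $dx\otimes\nu$. It is also stationary. Testing stationarity on products $\phi(x)\psi(v)$, and using $\int\mathcal L\phi=0$, gives $\int X_{\tilde B(x)}\psi\,d\nu=0$ for every $x$. Thus $\nu$ is invariant under the flow of $X_A$ for every $A$ in the span of the $\tilde B(x)$. When $A^2=0$, this yields
$$
\int|Av|^2\,d\nu=\int\frac{|Av|^2}{|v+tAv|^2}\,d\nu\longrightarrow0\qquad(t\to\infty),
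$$
because the integrand is bounded by $|A|^2$ and tends to zero pointwise. Every vector in the support of $\nu$ is therefore annihilated by all $\tilde B(x)$, a contradiction. So $\lambda_1>0$. Jensen's inequality and (1) give $r_e\ge2\lambda_1$.

**Finite depth.** Appendix A.2 gives $n\le d$. The Picard series for $J_t$ terminates, so $\lambda_1=0$. For $n=1$, we have $V(t)=d/(\sigma^2t)$.

Let $n\ge2$, and let $\mathcal A^j$ be the span of all products of at least $j$ matrices $B(x)$. Then $\mathcal A^n=0$. We use the corrector of periodic homogenization,
$$
\chi=\int_0^\infty P_t(\beta-\bar\beta)\,dt,\qquad \mathcal L\chi=\bar\beta-\beta.
$$
Its gradient $\nabla\chi=\int_0^\infty\mathbb E_x[B(Y_t)J_t]\,dt$ takes values in $\mathcal A^1$. Hence $M=I+\nabla\chi$ and $M^{-1}$ take values in $I+\mathcal A^1$. Differentiating the equation for $\chi$ gives $\mathcal LM+MB=0$.

Put $D_i=(\partial_iM)M^{-1}\in\mathcal A^1$. By Itô's formula,
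$$
d\bigl(M(Y_t)J_t\bigr)=\sigma\sum_iD_i(Y_t)\,M(Y_t)J_t\,dW^i_t.
$$
Iterating, we obtain $J_t=M(Y_t)^{-1}\sum_{j=0}^{n-1}Z_j(t)\,M(Y_0)$, where
$$
Z_0=I,\qquad Z_j(t)=\sigma\sum_i\int_0^tD_i(Y_s)Z_{j-1}(s)\,dW_s^i\in\mathcal A^j.
$$
For $t\ge1$, Itô's isometry gives
$$
\mathbb E|Z_j(t)|^2\le Ct^j,\qquad \mathbb E|Z_j(t)-Z_j(t-\sqrt t)|^2\le Ct^{j-1/2}.
$$

Set $S_j=\mathbb E[Z_jZ_j^\top]$ and $\mathcal T(S)=\sum_i\int D_iSD_i^\top dx$. In the identity
$$
S_j'(t)=\sigma^2\sum_i\mathbb E\bigl[D_i(Y_t)Z_{j-1}(t)Z_{j-1}(t)^\top D_i(Y_t)^\top\bigr],
$$
replace $Z_{j-1}(t)$ by $Z_{j-1}(t-\sqrt t)$ and condition on the past at time $t-\sqrt t$. Uniform convergence to equilibrium gives $S_j'(t)=\sigma^2\mathcal T(S_{j-1}(t))+o(t^{j-1})$. By induction,
$$
S_j(t)=\frac{(\sigma^2t)^j}{j!}\,\mathcal T^j(I)+o(t^j).
$$
Multiplication by $M^{\pm1}$ leaves $Z_{n-1}$ unchanged, so (1) yields
$$
\lim_{t\to\infty}t^{2-n}V(t)=\frac{\sigma^{2n-4}}{n!}\operatorname{tr}\mathcal T^{n-1}(I). \tag{5}
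$$

This limit vanishes only if every product of $n-1$ matrices $D_i(x)$ vanishes. Let $\mathcal D$ be the sum of $\mathcal A^2$ and the span of the $D_i(x)$. The functions $\partial_iM=D_iM$ take values in $\mathcal D$. Hence so do $\mathcal LM$ and $B=-\mathcal LM-(M-I)B$. Since $\mathcal A^n=0$, every product of $n-1$ matrices $B(x)$ is a linear combination of products of $n-1$ matrices $D_i(x)$. One of the former is nonzero, so (5) is positive.

**The estimator.** The matrices $J_s^{\pm1}$ are bounded for $s\le1$, and the transition density at time one is bounded above and below. By the Markov property, $\mathbb E_x|J_s|^2$ is comparable to $\mathbb E|J_s|^2$, uniformly in $x$ and $s$. So $\mathbb E_x|H_t|^2$ is comparable to $V(t)$.

Since $G$ is bounded above and below and $\mathbb E_xH_t=0$, the quantity (2) is comparable to $\mathbb E_x|H_t|^2+|\mathbf s|^2$. The bound $|\mathbf s|^2\le C\,\mathbb E_x|H_t|^2$ completes the proof. ∎

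### B.2 Proof of Theorem 2.2

Use the canonical flag. Suppose that $t>0$, that $t\ge1/r_m$, and that $P_t$ has norm at most $1/2$ on the mean-zero part of $\mathcal H_{j-1}$. Let $Q$ be the restriction of $P_t$ to $\mathcal H_{j,k}$, where $k\in\Lambda_j\setminus\Lambda_{j-1}$. Its spectral radius is at most $e^{-1}$. We show that $\|Q^K\|\le1/2$ for an absolute integer $K$.

**The second singular value.** For a unit vector $g\in\mathcal H_{j,k}$, we have $|Qg|\le P_t|g|$ and $|g|\in\mathcal H_{j-1}$. Therefore
$$
\|Qg\|^2\le\|g\|_1^2+\tfrac14\bigl(1-\|g\|_1^2\bigr).
$$
Let $g_1,g_2$ be orthonormal, and let $z$ be uniform on the unit sphere of $\mathbb C^2$. Since $|z_1|^2$ is uniform on $[0,1]$,
$$
\mathbb E_z\|z_1g_1+z_2g_2\|_1=\tfrac23\int\bigl(|g_1|^2+|g_2|^2\bigr)^{1/2}\le\tfrac23\sqrt2.
$$
Every two-dimensional subspace thus contains a unit vector with $\|g\|_1^2\le8/9$, and hence with $\|Qg\|^2\le11/12$. By the singular value decomposition,
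$$
Q=R+\langle\cdot,v\rangle u,\qquad \|R\|\le\sqrt{11/12}<0.96,\qquad \|u\|,\|v\|\le1.
$$

**The resolvent.** The function $D(z)=1-\langle(z-R)^{-1}u,v\rangle$ is holomorphic on $\{|z|>0.97\}\cup\{\infty\}$. It satisfies $|D|\le101$ there, and $D(\infty)=1$. It has no zeros there, since a zero $z$ would be an eigenvalue of $Q$ with eigenvector $(z-R)^{-1}u$.

Apply Harnack's inequality, in the variable $1/z$, to the nonnegative harmonic function $\log(101/|D|)$. It bounds $|D|$ below by an absolute positive constant on $|z|=0.98$. The formula
$$
(z-Q)^{-1}g=(z-R)^{-1}g+\frac{\langle(z-R)^{-1}g,v\rangle}{D(z)}\,(z-R)^{-1}u
$$
then bounds the resolvent on that circle. Cauchy's formula gives $\|Q^K\|\le C_*(0.98)^K$ with $C_*$ absolute, which proves the claim.

**Induction.** By Appendix A.2, $P_{Kt}$ has norm at most $1/2$ on the mean-zero part of $\mathcal H_j$. The hypothesis on $\mathcal H_{j-1}$ is empty for $j=1$. Hence $\tau\le K^nt$ for every positive $t\ge1/r_m$. Since $\tau>0$, it follows that $r_m<\infty$ and $r_m\tau\le K^n$. ∎

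### B.3 Proof of the upper bound in Theorem 2.3

Use the canonical flag. Let $\Pi_j$ be the orthogonal projection onto $F_j^\perp$, and put $d_j=\dim F_{j-1}-\dim F_j\ge1$. Lift $Y$ to $\mathbb R^d$ and define
$$
\xi=Y_\tau-Y_0-\tau\bar\beta,\qquad \ell_j^2=\mathbb E|\Pi_j\xi|^2.
$$
For every nonzero $k\in\mathbb Z^d$,
$$
\tfrac12\ge\bigl|\langle P_\tau e^{ik\cdot x},e^{ik\cdot x}\rangle\bigr|=\bigl|\mathbb Ee^{ik\cdot\xi}\bigr|\ge1-\tfrac12\mathbb E(k\cdot\xi)^2.
$$
Thus $\mathbb E(k\cdot\xi)^2\ge1$. This has two consequences.

First, every nonzero $k\in\Lambda_j$ satisfies $|k|\ell_j\ge1$. Since also $|k|\ge1$,
$$
\|g-\bar g\|\le\min(\ell_j,1)\,\|\nabla g\|\qquad\text{for smooth }g\in\mathcal H_j. \tag{6}
$$
Second, Minkowski's theorem gives $\det\mathbb E[\xi\xi^\top]\ge c$. Hadamard's inequality, in an orthonormal basis adapted to the spaces $F_j^\perp$, then gives
$$
\prod_j\ell_j^{d_j}\ge c. \tag{7}
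$$

Set $a=\sqrt{\kappa\tau}\le1$ and $\rho=\max(1,L\tau)$. The components of $\Pi_j\beta$ belong to $\mathcal H_{j-1}$. By stationarity and (6),
$$
\ell_1\le Ca,\qquad \ell_j\le Ca+\tau\|\Pi_j(\beta-\bar\beta)\|\le Ca+\rho\min(\ell_{j-1},1).
$$
Hence $\ell_j\le C\min(a\rho^{j-1},\rho)$. List the $d$ factors in (7) in increasing order of $j$. The $i$-th factor has $j\le\min(i,n)$, so
$$
\prod_{i=1}^d\min\bigl(a\rho^{\min(i,n)-1},\,\rho\bigr)\ge c.
$$

Bounding every minimum by its first entry gives $a\ge c\rho^{-\alpha_0}$. For $1\le p\le d$, bounding the first $p$ minima by $a\rho^{i-1}$ and the others by $\rho$ gives $a\ge c\rho^{-\alpha_p}$. Here
$$
\alpha_0=\frac{(n-1)(2d-n)}{2d},\qquad \alpha_p=\frac{p-1}2+\frac{d-p}p. \tag{8}
$$
Let $\alpha=\min_{0\le p\le d}\alpha_p$, so that $1+2\alpha=\gamma(n,d)$. We have shown that $\kappa\tau\rho^{2\alpha}\ge c$.

If $L\tau\ge1$, this reads $1/\tau\le CL(\kappa/L)^{1/\gamma(n,d)}$. If $L\tau<1$, it reads $1/\tau\le C\kappa$, which is stronger because $\kappa\le L$. Theorem 2.2 converts the bound on $1/\tau$ into the bound on $r_m$. ∎

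### B.4 Proof of Proposition 3.3

In this proof, constants may also depend on $C_0$. Put $F_j=\{k_1,\dots,k_j\}^\perp$ for $j\le q$, and $F_{q+1}=\{0\}$. By (D1) and (D2), the field (3) is divergence-free and this flag is adapted. Also, $\Lambda_j=\mathbb Zk_1+\dots+\mathbb Zk_j$ for $j\le q$.

We prove by induction on $j$ that
$$
\|g-\bar g\|^2\le C\bigl(\|g\|^2-\|P_1g\|^2\bigr),\qquad g\in\mathcal H_j. \tag{9}
$$
The case $j=0$ is trivial. The case $j=q+1$ gives $\|P_1\|_0\le1-c$, and hence $\tau\le C$.

By Appendix A.2, it suffices to treat a unit vector $g\in\mathcal H_{j,k}$ with $k\in\Lambda_j\setminus\Lambda_{j-1}$. Put $\delta^2=1-\|P_1g\|^2$. We must show that $\delta\ge c$.

If $j=q+1$, choose $l$ with $k\cdot u_l\ne0$. Otherwise take $l=1$. Write $w_{q+1}=u_l$. In either case $w_j\in F_{j-1}$, and $m=k\cdot w_j$ is a nonzero integer. Thus
$$
g(x+hw_j)=e^{imh}g(x),\qquad h\in\mathbb R. \tag{10}
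$$
In the spirit of Hörmander (1967), we use the flow to carry regularity from the direction $w_1$ to the direction $w_j$.

**Step 1: the direction $w_1$.** By (4) and (D3), there are times
$$
t_i\in\Bigl[\frac{2i}{2q+1},\frac{2i+1}{2q+1}\Bigr],\qquad 0\le i\le q,
$$
such that $\|w_1\cdot\nabla P_{t_i}g\|\le C\delta$. By (4) again, $\mathbb E\|g\circ\Phi_{t_i}-P_{t_i}g\|^2\le\delta^2$. The triangle inequality gives
$$
\mathbb E\bigl\|g(\Phi_{t_i}(\cdot+hw_1))-g(\Phi_{t_i}(\cdot))\bigr\|^2\le C\delta^2,\qquad |h|\le1. \tag{11}
$$

**Step 2: a region where the flow is affine.** Define the phases $z_p=k_p\cdot x$ for $p<q$ and $z_q=k_q\cdot x-\zeta_l$. Let $U(r)$ be the set where all $q$ phases lie within distance $r$ of $2\pi\mathbb Z$. For $r<\pi$, its measure is $(r/\pi)^q$. On $U(1/d)$, the matrix $B$ equals the constant matrix $B_*=\sum_{p=1}^qw_{p+1}k_p^\top$.

Along a trajectory,
$$
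dz_1=\sigma k_1\cdot dW,\qquad dz_{p+1}=\varphi(z_p)\,dt+\sigma k_{p+1}\cdot dW\quad(p<q).
$$
Consider the event $\Omega_r=\{\sup_{t\le1}|W_t|\le r\}$. On this event, Gronwall's inequality applied backward in time shows that $\Phi_{t_i}(x)\in U(2r)$ implies $x\in U(Cr)$. Applied forward in time, it shows that the trajectories from $x+hw_1$, $|h|\le r$, stay in $U(C'r)$ up to time one. Fix $r\in(0,1)$ with $C'r\le1/d$. For these $x$ and $h$,
$$
\Phi_{t_i}(x+hw_1)=\Phi_{t_i}(x)+hy_i,\qquad y_i=e^{t_iB_*}w_1.
$$
The flow preserves volume and $\mathbb P(\Omega_r)\ge c$. So (11) implies
$$
\|g(\cdot+hy_i)-g\|_{L^2(U(2r))}\le C\delta,\qquad |h|\le r. \tag{12}
$$

**Step 3: the direction $w_j$.** By (D1) and (D2),
$$
B_*w_1=w_2+\eta w_{q+1},\qquad B_*w_p=w_{p+1}\quad(2\le p\le q),\qquad B_*w_{q+1}=0.
$$
Hence $|k_p\cdot y_i|\le C$, and $w_j$ is a combination of $w_1,B_*w_1,\dots,B_*^qw_1$ with bounded coefficients. The times $t_i$ are separated by at least $1/(2q+1)$. Inverting a Vandermonde matrix therefore gives $w_j=\sum_ic_iy_i$ with $|c_i|\le C$.

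Choose a constant $h_0\in(0,1)$ so small that, for $|h|\le h_0$, we have $|hc_i|\le r$ and every partial sum of $\sum_ihc_iy_i$ translates $U(r)$ into $U(2r)$. Telescoping (12) gives
$$
\|g(\cdot+hw_j)-g\|_{L^2(U(r))}\le C\delta,\qquad |h|\le h_0.
$$
Taking $h=h_0/m$ and using (10), we find $\|g\|_{L^2(U(r))}\le C\delta$.

**Step 4: the whole torus.** We have $|g|\in\mathcal H_{j-1}$ and $\|P_1|g|\|\ge\|P_1g\|$. The induction hypothesis gives $\bigl\||g|-\|g\|_1\bigr\|\le C\delta$. Since $U(r)$ has measure at least $c$, Step 3 now yields $\|g\|_1\le C\delta$. Therefore $1=\|g\|\le C\delta$, which proves (9). ∎

### B.5 Proof of the lower bound in Theorem 2.3

**Choice of scales.** With $\alpha>0$ as in Appendix B.3, put
$$
\theta=\min(n-1-\alpha,\,1),\qquad \theta_i=\min(i-1-\alpha,\,\theta),\quad 1\le i\le d.
$$
The sum of the $\theta_i$ is at most each of the numbers $d(\alpha_0-\alpha)$ and $p(\alpha_p-\alpha)$, $1\le p\le d$, from (8). It equals the first if $n-1-\alpha\le1$. Otherwise it equals the one with $p=\#\{i\le d:i-1-\alpha\le1\}$. It is therefore their minimum, and so $\sum_i\theta_i=0$.

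Since $\theta_1=-\alpha<0$, we have $\theta_d=\theta>0$. Let $q$ be the number of indices with $\theta_i<\theta$. Then $1\le q\le n-1$, and $\theta_j=j-1-\alpha$ for $j\le q$. Moreover,
$$
\theta_q<\theta\le\min(\theta_q+1,1),\qquad \tfrac q2(\theta_1+\theta_q)=-(d-q)\theta<0.
$$
Given $\rho\ge1$, set $A_j=\rho^{-\theta_j}$ for $j\le q$, and $R=\rho^\theta$. These numbers satisfy
$$
A_1\cdots A_q=R^{d-q},\qquad A_1A_q\ge1,\qquad R\max(A_q,1)\le\rho. \tag{13}
$$
In addition, $A_1=\rho^\alpha\ge1$, and $A_j=\rho A_{j+1}\ge1$ for $j<q$.

**Choice of a lattice.** Put $\epsilon=1$ if $A_q<1$, which requires $q\ge2$. Otherwise put $\epsilon=0$. Let $\Gamma_0\subset\mathbb R^q$ be the lattice generated by
$$
b_j=A_je_j\quad(j<q),\qquad b_q=A_qe_q+\epsilon e_1.
$$
It has no nonzero point in $(-\frac13,\frac13)^q$. This is clear if $\epsilon=0$. If $\epsilon=1$ and $\sum_jm_jb_j$ lies in the cube, then $m_j=0$ for $1<j<q$, and
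$$
|m_q|<\frac1{3A_q}\le\frac{A_1}3,\qquad |m_1A_1+m_q|<\frac13.
$$
These inequalities force $m_1=0$ and then $m_q=0$.

We extend $\Gamma_0$ by an averaging argument of Minkowski–Hlawka type. Let $X_1,\dots,X_{d-q}$ be independent and uniform in a fundamental domain of $\Gamma_0$, and put $b_{q+l}=X_l+R^{-1}e_{q+l}$. By (13), the lattice $\Gamma$ generated by $b_1,\dots,b_d$ has covolume one.

At most $R^{d-q}$ nonzero vectors $m'\in\mathbb Z^{d-q}$ satisfy $|m'|_\infty<R/3$. For each of them, $\sum_lm'_lX_l$ is uniform modulo $\Gamma_0$. The expected number of nonzero points of $\Gamma$ in $(-\frac13,\frac13)^d$ is therefore at most
$$
\frac{R^{d-q}(2/3)^q}{A_1\cdots A_q}<1.
$$
Fix a choice with no such point. By Mahler's theorem, $\Gamma=T\mathbb Z^d$ with $|T|+|T^{-1}|\le C$.

**Choice of the drift.** Define
$$
k_i=T^{-1}b_i\quad(i\le d),\qquad w_j=A_j^{-1}T^\top e_j\quad(j\le q),\qquad u_l=R\,T^\top e_{q+l}.
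$$
The $k_i$ form a basis of $\mathbb Z^d$, and $k_i\cdot u_l=\delta_{i,q+l}$. This gives (D1). Condition (D2) holds with $\eta=\epsilon/A_1$. For $j\le q$, we have
$$
|k_j|\le C\max(A_j,1),\qquad |w_j|\le C/A_j,\qquad |u_l|\le CR.
$$
Thus (D3) holds at diffusivity $A_1^{-2}=\rho^{-2\alpha}$, with $C_0$ depending only on $d$. By (13) and Proposition 3.3, the field (3) has depth at most $n$ and satisfies
$$
\|\nabla\beta\|_\infty\le C_1\rho,\qquad \tau\le C_1\quad\text{at diffusivity }\rho^{-2\alpha}, \tag{14}
$$
where $C_1\ge1$ depends only on $d$.

Now let $0<\kappa\le L$. If $L/\kappa\le C_1$, the zero drift suffices, since it has $r_m=\kappa$. Otherwise choose $\rho$ with $\rho^{1+2\alpha}=L/(C_1\kappa)$, and multiply the drift and the diffusivity in (14) by $L/(C_1\rho)$. The diffusivity becomes $\kappa$, the gradient is at most $L$, and
$$
r_m\ge\frac{\log2}{\tau}\ge\frac{cL}{\rho}\ge cL(\kappa/L)^{1/\gamma(n,d)}.
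$$
This is the required bound. ∎

### B.6 Proof of Theorem 3.1 and Proposition 3.2

**The upper bound in Theorem 3.1.** By Theorem 2.1, the depth is one or two. At depth one, $r_m=\kappa$.

At depth two, we have $D_i=\partial_i\nabla\chi$, so (5) gives $V_\infty=\frac12\|\nabla^2\chi\|^2$. The matrices $\nabla\chi$ annihilate $F_1$, so the components of $\chi$ and $\nabla\chi$ are mean-zero elements of $\mathcal H_1$. In the notation of Appendix B.3, (6) and $\ell_1\le Ca$ give
$$
\|\nabla\chi\|\le Ca\sqrt{V_\infty},\qquad \|\chi\|\le Ca^2\sqrt{V_\infty}.
$$
By Itô's formula,
$$
\xi=\chi(Y_0)-\chi(Y_\tau)+\sigma\int_0^\tau\bigl(I+\nabla\chi(Y_s)\bigr)\,dW_s.
$$
Hence $\ell_2\le Ca(1+a\sqrt{V_\infty})$. Since $d_2\le d-1$, inequality (7) yields
$$
a^d\bigl(1+a\sqrt{V_\infty}\bigr)^{d-1}\ge c.
$$
Thus either $a\ge c$ or $a^{2d-1}V_\infty^{(d-1)/2}\ge c$. In both cases, $a^{-2}\le C(1+V_\infty)^{(d-1)/(2d-1)}$. Theorem 2.2 gives $r_m\le C\kappa a^{-2}$, which proves the bound.

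**Sharpness.** Take $n=2$ in Appendix B.5, so that $q=1$ and $\alpha=(d-1)/d$. Choose $\rho$ with $\rho^{2\alpha}=C_1S$. By rescaling time, we may assume $\kappa=\rho^{-2\alpha}$. Then (14) gives $\tau\le C_1=1/(\kappa S)$.

The phase $k_1\cdot Y$ is a Brownian motion on the circle. By (D2) and (D3), its diffusivity is at least $c$. The matrix $B$ is a mean-zero function of this phase, of size at most $C\rho$. Its stationary covariance at lag $t$ is therefore at most $C\rho^2e^{-ct}$. Since $J_t=I+\int_0^tB(Y_s)\,ds$, we obtain $\mathbb E|J_t|^2\le C(1+\rho^2t)$. For $t\ge1/(\kappa S)=C_1$, equation (1) gives
$$
V(t)\le C\rho^{2\alpha+2}\le C\,S^{2+\frac1{d-1}}.
$$

**Proposition 3.2.** Let $t=1/(\kappa S)\ge\tau$ and $g_j=e^{ix_j}$. We have $|\nabla P_sg_j(x)|^2\le\mathbb E_x|J_s^\top e_j|^2$. By (4),
$$
\tfrac34\le1-\|P_tg_j\|^2\le\sigma^2\int_0^t\mathbb E|J_s^\top e_j|^2\,ds.
$$
Summing over $j$ and using (1) gives $\frac34d\le\sigma^4t^2V(t)=4V(t)/S^2$. ∎
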